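\documentclass[a4paper,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Tail Accuracy of Confidence Bands for Gaussian Location Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The confidence bands of D\"umbgen and Wellner have half-width about $\sqrt{2t\log\log(1/t)/n}$ at a small tail probability $t$. These authors also noted that a lower bound of order $1/n$ persists when coverage is demanded only for the location mixtures of one distribution. We determine how far their bands can be improved for Gaussian location mixtures. Coverage is demanded for all mixing distributions. Accuracy is assessed at a fixed mixture with compactly supported mixing distribution $G_0$, as $t\to0$ with $t\ge n^{\delta-1}$ for some $\delta>0$.

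There is a phase transition. Write $t=n^{-2\xi^2/\log\log n}$, with $\xi$ bounded away from one. For $\xi<1$, if $G_0$ dominates a multiple of Lebesgue measure on some interval, the best uniform bound on the distance between band and truth is the D\"umbgen--Wellner half-width times $\sqrt{(2/\pi)\arccos\xi}$. For $\xi>1$ the factor is $(\pi\log(1/t))^{-1/4}$. For finite mixtures the second factor applies for all $\xi$. A single band with finite-sample coverage, which uses no knowledge of $G_0$, has asymptotic width at most twice these bounds. We also find the exact constants for pointwise upper confidence bounds, and a finite-sample lower bound valid at every Gaussian mixture.
\end{abstract}

\paragraph{AMS subject classifications.} 62G15 (primary); 62G20, 62G32 (secondary).

\paragraph{Key words.} Bahadur--Savage theorem, confidence band, Gaussian mixture, moment matching, phase transition, tail probability

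\section{Introduction and motivations}

\subsection{Some known facts}

Let $X_1,\ldots,X_n$ be independent with distribution function $F$ and empirical distribution function $\FF_n$. We concentrate on the right tail and formulate confidence bands in terms of $\bar F:=1-F$.

D\"umbgen and Wellner \cite{DW} refined the bands of Owen \cite{Owen} by an additive correction derived from the law of the iterated logarithm. We call the result the DW band; for definiteness, take $s=\nu=1$ in their notation. It has guaranteed coverage for every $F$. By \cite[Theorem~3.7]{DW}, its half-width at a point $x$ with $t=\bar F(x)$ is asymptotically equivalent to
\begin{equation}\label{eq:wDW}
 w_n^{\rm DW}(x):=\sqrt{2t\log\log(1/t)/n},
\end{equation}
provided that $t\to0$ and $nt$ grows like a power of $n$. (Asymptotic statements refer to $n\to\infty$ unless another limit is named.)

In the opposite direction, \cite[Theorem~3.10]{DW} quantifies a theorem of Bahadur and Savage \cite{BS}: upper confidence limits for $\bar F$ cannot be of smaller order than $1/n$. As pointed out there, this remains true if coverage is demanded only for the mixtures of translates of a single distribution. Since $1/n$ is far below \eqref{eq:wDW}, one may ask how much accuracy such a small model really buys.

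\subsection{Bands for Gaussian mixtures}

We study this question for the standard Gaussian distribution function $\Phi$, with density $\phi$. Let
\[
 \MM:=\Bigl\{\int\Phi(\cdot-\mu)\,G(d\mu)\colon G \text{ a probability measure on }\RR\Bigr\},
\]
and fix $\alpha\in(0,1/2)$. A band $(A_n,B_n)$ is called \emph{honest} if
\[
 P_F(A_n\le\bar F\le B_n\text{ on }\RR)\ge1-\alpha\quad\text{for all }F\in\MM .
\]
A statistic $B_n$ is an \emph{honest upper bound at $x$} if $P_F(\bar F(x)\le B_n)\ge1-\alpha$ for all $F\in\MM$.

Any density, once dilated sufficiently, is close in total variation to a member of $\MM$. For this reason we do not take the worst case over $\MM$. We assess accuracy at a fixed $F_0\in\MM$ with density $f_0$ and mixing distribution $G_0$, and we write $P_0:=P_{F_0}$ and $t=t(x):=\bar F_0(x)$.

\subsection{Earlier work}

At a fixed point $x$, the mixture assumption is of no asymptotic use when the support of $G_0$ contains an interval, because $\FF_n(x)$ is then efficient; see \cite{TL,BKRW}. Smoothing with a frequency cutoff gives second-order gains for analytic distribution functions \cite{GL} and optimal rates for Gaussian mixture densities \cite{Kim}. The variance-dependent lower bounds of Bartl and Mendelson \cite{BM} concern the deviations of $\FF_n$ itself. We are not aware of earlier results on the optimal accuracy of honest bands over $\MM$ in the tails.

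Several of our tools are borrowed. Accuracy at one distribution under coverage for a convex model was studied by Cai and Low \cite{CL04}. Our weighted supremum criterion follows D\"umbgen \cite{D03}, and the testing argument behind it is of the kind used in \cite{DS}. Intersecting a confidence set with the model is the method of \cite{DKW} for bi-log-concave distributions and of Ignatiadis and Wager \cite{IW} for mixtures. Moment matching and Hermite polynomials of degree about $\log n/\log\log n$ appear in \cite{CL11,WY}. That a small component at $\mu$ is most visible near $2\mu$ is familiar from sparse signal detection \cite{Ingster,DJ}. In that problem Porter and Stewart \cite{PS} showed that the empirical moment generating function has an advantage over higher criticism.

\subsection{Our results}\label{sec:setting}

Except in Theorem~\ref{thm:universal}, $G_0$ has compact support. Put
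\[
 k_n^*:=\log n/\log\log n,\qquad x_n^*:=2\sqrt{k_n^*}.
\]
We fix $\delta\in(0,1)$ and consider intervals $I_n=[x_n,x_n']$ with
\[
 x_n\to\infty,\qquad x_n\le x_n'\le(1-\delta)\sqrt{2\log n}.
\]
Two cases will be distinguished.

\medskip\noindent
\textbf{Case I.} $x_n'\le(1-\delta)x_n^*$, and $G_0$ dominates a positive multiple of Lebesgue measure on some interval.

\smallskip\noindent
\textbf{Case II.} $x_n\ge(1+\delta)x_n^*$, or $G_0$ has finite support.

\medskip\noindent
The optimal pointwise standard error $\sigma_n(x)$ and the optimal accuracy $w_n(x)$ of a band turn out to be given by
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{2.1}
\begin{array}{l|cc}
 & \sigma_n(x)^2\big/(t/n) & w_n(x)^2\big/w_n^{\rm DW}(x)^2\\ \hline
 \text{Case I} & \dfrac2\pi\arccos\dfrac{x}{x_n^*} & \dfrac2\pi\arccos\dfrac{x}{x_n^*}\\
 \text{Case II} & \dfrac{2}{\sqrt{\pi\log(1/t)}} & \dfrac{1}{\sqrt{\pi\log(1/t)}}
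\end{array}
\end{equation}
We take \eqref{eq:table} as the definition of $\sigma_n$ and $w_n$. Thus in Case~I the DW band has the optimal order, even among bands which need only cover Gaussian mixtures. In Case~II it can be improved by a factor of exact order $(\log(1/t))^{1/4}$.

The paper proceeds as follows.
\begin{itemize}
\item Section~\ref{sec:lower} contains the lower bounds: one for all $n$ and all $F_0\in\MM$, and asymptotic ones with the constants in \eqref{eq:table}.
\item Section~\ref{sec:upper} introduces an honest band which does not depend on $F_0$ and has width at most $(2+o(1))w_n$. It also shows that the constants in the asymptotic lower bounds are attained by procedures tailored to $F_0$.
\item Sections~\ref{sec:proofs.lower} and~\ref{sec:proofs.upper} contain the proofs.
\end{itemize}

\section{Lower bounds}\label{sec:lower}

Our first result complements the Bahadur--Savage bound. It requires no assumption on the mixing distribution.

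\begin{theorem}\label{thm:universal}
There is a function $v\colon(0,1)\to[0,\infty)$ with
\[
 v(t)\sim\frac{2t}{\sqrt{\pi\log(1/t)}}\quad\text{as }t\searrow0
\]
such that for all $n\ge1$, $F_0\in\MM$, $x\in\RR$, $a\in(0,1]$ and every honest upper bound $B_n$ at $x$,
\[
 P_0\Bigl(B_n<t+a\sqrt{v(t)/n}\Bigr)\le\alpha+a .
\]
\end{theorem}

Here is the main lower bound. We write $z_\alpha:=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{thm:lower}
Let $G_0$ have compact support, and assume Case~I or Case~II.

\noindent\textbf{(a)} If $B_n$ is an honest upper bound at $x_n$, then for every $a>0$,
\[
 \limsup_{n\to\infty}P_0\bigl(B_n\le\bar F_0(x_n)+a\sigma_n(x_n)\bigr)\le\Phi(a-z_\alpha).
\]

\noindent\textbf{(b)} If $(A_n,B_n)$ is an honest band and $x_n'\ge(1+\delta)x_n$, then for every $\eps>0$,
\[
 \liminf_{n\to\infty}P_0\Bigl(\sup_{I_n}\frac{B_n-\bar F_0}{w_n}\ge1-\eps\Bigr)\ge1-\alpha .
\]
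\end{theorem}

An honest band also covers $\bar F_0$ with probability at least $1-\alpha$. So in part~(b), its width is at least $(1-\eps)w_n$ somewhere in $I_n$ with probability at least $1-2\alpha-o(1)$.

\begin{remark}[Origin of the arccosine]
The following picture guides the proofs. A perturbation of $f_0$ which is most visible near $x$ and oscillates with frequency $s$ resembles a Gaussian component at the complex location $x/2+\ii s$. In Case~I, about $k_n^*$ moments of $G_0$ can be varied freely at the relevant scale. This suffices to imitate such a component when $x^2/4+s^2<k_n^*$. The variance of $\FF_n(x)$ is spread over the frequencies with density proportional to $(x^2/4+s^2)^{-1}$, so the available frequencies carry the fraction $(2/\pi)\arccos(x/x_n^*)$ of it. For $x>x_n^*$ none is available. What remains is to add a real component near $x/2$, necessarily with positive weight.
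\end{remark}

\section{Confidence bands attaining the bounds}\label{sec:upper}

\subsection{A band which does not depend on $F_0$}

For a bounded function $\psi$ write $F\psi:=\int\psi\,dF$. Let $s_n(\psi)^2$ be the unbiased sample variance of $\psi(X_1),\ldots,\psi(X_n)$, and put
\[
 R_n(\psi,\eta):=s_n(\psi)\sqrt{2\eta/n}+10\|\psi\|_\infty\eta/n .
\]

\begin{fact}[\cite{MP}, Theorems~4 and~10]\label{fact:MP}
For all $F$, $n\ge2$ and $\eta>0$,
\begin{align*}
 P_F\bigl(|\FF_n\psi-F\psi|>R_n(\psi,\eta)\bigr)&\le4e^{-\eta},\\
 P_F\bigl(s_n(\psi)>(F\psi^2)^{1/2}+4\|\psi\|_\infty\sqrt{\eta/n}\bigr)&\le e^{-\eta}.
\end{align*}
\end{fact}

Let $n\ge16$, $\gamma_n:=(\log\log n)^{-1/2}$, $T:=\sqrt{2\log n}$ and $1_T(y):=1_{[|y|\le T]}$. Let $k$ be the smallest even integer with $k\ge(1+\gamma_n)k_n^*$. The numbers $\lambda_i:=i/\log(e+i)$, $i\ge1$, increase to infinity with increments tending to zero. Let $r$ be the smallest of them with $r\ge(1+\gamma_n)\sqrt k$, so that $2r\sim x_n^*$. Let $i_0$ be the smallest integer with $2^{i_0}\ge r\log(er)$.

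For $\lambda,\Omega>0$ define the real function
\[
 J_{\lambda,\Omega}(u):=\frac1{2\pi}\int_{-\Omega}^{\Omega}\frac{e^{\ii su}}{\lambda+\ii s}\,ds .
\]
For $x\in[2,2r)$, a smoothed version of the indicator of $(x,\infty)$ is
\begin{equation}\label{eq:psix}
 \psi_x(y):=e^{\lambda(y-x)}J_{\lambda,\Omega}(y-x)1_T(y),
 \qquad\lambda:=\lfloor x/2\rfloor,\quad\Omega:=\sqrt{r^2-\lambda^2}.
\end{equation}
The Hermite polynomials are given by $e^{zy-z^2/2}=\sum_{j\ge0}\He_j(y)z^j/j!$. Our family $\Psi_n$ of test functions $\psi$, with weights $\eta_\psi$, is the following:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{lll}
 \psi & \text{index} & \eta_\psi-c_\alpha\\ \hline
 1-1_T & & 0\\
 1_T\He_j/\sqrt{j!} & 1\le j\le k & 2\log j\\
 1_T(y)e^{\pm\lambda_iy} & i\ge1 & \log i+2\log\log(e+i)\\
 \psi_x & x\in[2,2r),\ 2^{i_0}x\text{ an integer} & \log(r2^{i_0})\\
 \psi_x-\psi_{x-2^{-i}} & i>i_0,\ x\in[2,2r),\ 2^ix\text{ odd} & 2i
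\end{array}
\]
Since $r\le2^{i_0}$, a constant $c_\alpha$ depending only on $\alpha$ can be chosen such that $\sum_{\psi\in\Psi_n}e^{-\eta_\psi}\le\alpha/8$ for all $n$.

Let $\CC_n=\CC_{n,\alpha}$ be the set of all $F\in\MM$ which lie in the DW band of level $1-\alpha/2$ and satisfy
\[
 |\FF_n\psi-F\psi|\le R_n(\psi,\eta_\psi)\quad\text{for all }\psi\in\Psi_n .
\]
We define
\[
 A_n^{\rm mix}(x):=\inf_{F\in\CC_n}\bar F(x),\qquad B_n^{\rm mix}(x):=\sup_{F\in\CC_n}\bar F(x).
\]
If $\CC_n$ is empty, both limits are set to $1-\FF_n(x)$. By Fact~\ref{fact:MP}, $P_F(F\in\CC_n)\ge1-\alpha$ for all $F\in\MM$. So this band is honest for every $n\ge16$, and it is always contained in the DW band of level $1-\alpha/2$.

\begin{theorem}\label{thm:adaptive}
Let $G_0$ have compact support, and assume Case~I or Case~II. Then under $P_0$,
\[
 \sup_{I_n}\frac{B_n^{\rm mix}-A_n^{\rm mix}}{w_n}\le2+o_p(1).
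\]
In Case~II, moreover, $\sup_{I_n}(\bar F_0-A_n^{\rm mix})^+/\sigma_n=o_p(1)$ on the event $\{\CC_n\ne\emptyset\}$.
\end{theorem}

Hence the new band is narrower than the DW band by at least the factor $w_n/w_n^{\rm DW}$, asymptotically. The last assertion says that in Case~II the uncertainty about $\bar F(x)$ is essentially one-sided.

\subsection{Sharpness of the constants}

\begin{theorem}\label{thm:sharp}
Let $G_0$ have compact support, assume Case~I or Case~II, and let $\eps>0$. For all sufficiently large $n$ the following procedures exist; they may depend on $F_0$, $I_n$ and $\eps$.

\noindent\textbf{(a)} An honest upper bound $B_n$ at $x_n$ such that for every $a>0$,
\[
 \liminf_{n\to\infty}P_0\bigl(B_n\le\bar F_0(x_n)+a\sigma_n(x_n)\bigr)\ge\Phi(a-z_\alpha-\eps).
\]

\noindent\textbf{(b)} An honest band $(A_n,B_n)$ such that
\[
 P_0\Bigl(\sup_{I_n}\frac{\max(|A_n-\bar F_0|,|B_n-\bar F_0|)}{w_n}\le1+\eps\Bigr)\to1 .
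\]
\end{theorem}

In Case~II we have $n\sigma_n^2\sim v(t)$. So the bound of Theorem~\ref{thm:universal} has the correct order at every finite mixture, in the range of $t$ considered here.

\begin{remark}[What is not covered]
The sharp results leave out the critical region $x\sim x_n^*$, the extreme tail $t\le n^{-1+o(1)}$, and mixing distributions with unbounded support. Below $x_n^*$ they also leave out those $G_0$ which are neither finitely supported nor as in Case~I. We do not determine whether the constant $2$ in Theorem~\ref{thm:adaptive} can be lowered by a band that does not depend on $F_0$. Finally, the limits involve iterated logarithms, and we make no claim about gains at moderate sample sizes.
\end{remark}

\section{Proofs for Section~\ref{sec:lower}}\label{sec:proofs.lower}

We write $\|h\|_*^2:=\int h^2/f_0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
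 \Bigl|\int h\Bigr|\le\|h\|_*,\qquad\Bigl|\int_x^\infty h\Bigr|\le\sqrt t\,\|h\|_* .
\end{equation}
Mills' ratio $m(u):=\bar\Phi(u)/\phi(u)=\int_0^\infty e^{-uy-y^2/2}dy$ is decreasing. It is of exact order $1/(1+u)$ on $[0,\infty)$, and $um(u)\to1$ as $u\to\infty$.

\subsection{Proof of Theorem~\ref{thm:universal}}

For $\mu\in\RR$ put $d:=x-\mu$, $\mu':=\mu+d^+/2$ and $p(\mu):=\bar\Phi(x-\mu')e^{-(d^+)^2/4}$. Define
\[
 h(y):=\int p(\mu)\phi(y-\mu')\,G_0(d\mu),\qquad
 V:=\int_x^\infty h=\int p(\mu)^2e^{(d^+)^2/4}\,G_0(d\mu).
\]
The Cauchy--Schwarz inequality gives
\[
 \frac{h(y)^2}{f_0(y)}\le\int p(\mu)^2\,\frac{\phi(y-\mu')^2}{\phi(y-\mu)}\,G_0(d\mu).
\]
Integration over $y$ yields $\|h\|_*^2\le V$, whence $\int h\le\sqrt V$. With $\tau:=a/\sqrt{nV}$, the function $(1-\tau\int h)f_0+\tau h$ is therefore the density of some $F\in\MM$. Its $\chi^2$-divergence from $f_0$ is at most $a^2/n$. So the total variation distance between $P_F$ and $P_0$ is at most $(e^{a^2}-1)^{1/2}/2\le a$. Moreover,
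\[
 \bar F(x)-t=\tau\Bigl(V-t\int h\Bigr)\ge a(\sqrt V-t)/\sqrt n .
\]
Honesty at $F$ and at $F_0$ now implies that
\[
 P_0\bigl(B_n<t+a(\sqrt V-t)^+/\sqrt n\bigr)\le\alpha+a .
\]

It remains to bound $V$. We have $V=\int Q(d)\bar\Phi(d)\,G_0(d\mu)$, where $Q(d):=\bar\Phi(d)\ge1/2$ for $d\le0$, and $Q(d):=m(d/2)^2/(\sqrt{2\pi}\,m(d))$ for $d>0$. The function $Q$ is positive and continuous, and $dQ(d)\to\sqrt{8/\pi}$ as $d\to\infty$. Let $L:=\sqrt{2\log(1/t)}$. Then $\bar\Phi(L)\le t/2$, and $\bar\Phi(L)=o(t)$ as $t\searrow0$. Since $t=\int\bar\Phi(d)\,G_0(d\mu)$,
\[
 V\ge V_0(t):=(t-\bar\Phi(L))\inf_{d\le L}Q(d)\sim\sqrt{8/\pi}\;t/L .
\]
The theorem follows with $v(t):=\bigl((\sqrt{V_0(t)}-t)^+\bigr)^2$. \qed

\subsection{Auxiliary results}

From now on $G_0$ is supported in $[-M,M]$, where $M\ge1$, and $b$ is the largest point of its support. The letters $c,C$ denote positive constants which do not depend on $n$, $x$ or $F$.

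\begin{lemma}\label{lem:shape}
We have
\[
 f_0(x+u)=f_0(x)\,e^{-(x-b)u-u^2/2}\,\chi_x(u),
\]
where $|\log\chi_x(u)|\le2M|u|$, and $\chi_x(u)\to1$ for fixed $u$ as $x\to\infty$. Consequently, as $x\to\infty$,
\[
 f_0(x)\sim xt,\qquad\log t=-x^2/2+O(x),\qquad\log\log(1/t)\sim2\log x .
\]
\end{lemma}

\begin{proof}
The logarithmic derivative of $f_0(y)/\phi(y-b)$ is the posterior mean of $\mu-b$ given the observation $y$. It lies in $[-2M,0]$ and tends to $0$ as $y\to\infty$. This proves the claims about $\chi_x$. Integration over $u>0$ gives $t\sim f_0(x)/x$. The rest follows from $\bar\Phi(x+M)\le t\le\bar\Phi(x-M)$.
\end{proof}

In particular, if $\lambda=x/2+O(1)$, then
\begin{equation}\label{eq:sigma}
\begin{aligned}
 n\sigma_n^2&\sim\frac{f_0(x)}{\pi\lambda}\arccos\frac{x}{x_n^*},&\quad w_n&\sim\sigma_n\sqrt{4\log x}&&\text{in Case I},\\
 n\sigma_n^2&\sim\frac{f_0(x)}{\sqrt{2\pi}\,\lambda^2},& w_n&\sim\sigma_n\sqrt{2\log x}&&\text{in Case II}.
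\end{aligned}
\end{equation}
In both cases $\sigma_n=n^{-1/2}e^{-x^2/4+O(x)}$.

\begin{lemma}\label{lem:J}
The function $J=J_{\lambda,\Omega}$ satisfies
\[
 \int J^2=\int_0^\infty e^{-\lambda u}J(u)\,du=\frac{\arctan(\Omega/\lambda)}{\pi\lambda},
 \qquad|J(u)|\le\min\Bigl(\frac\Omega\lambda,\frac1{\lambda|u|}\Bigr).
\]
If $\lambda\to\infty$ and $\Omega/\lambda$ is bounded away from zero, then $\int_{|u|>\eps}J^2=o(\int J^2)$ for every $\eps>0$.
\end{lemma}

\begin{proof}
The function $J$ is the orthogonal projection of $e^{-\lambda u}1_{[u>0]}$ onto the functions with spectrum in $[-\Omega,\Omega]$. So the identities follow from Plancherel's theorem. The first bound on $|J|$ is immediate, and integration by parts gives $|J(u)|\le(2+\pi)/(2\pi\lambda|u|)$. Hence $\int_{|u|>\eps}J^2\le2/(\eps\lambda^2)$.
\end{proof}

\begin{lemma}\label{lem:testing}
Let $(1+g_{n,i})f_0$, $1\le i\le K_n$, be probability densities such that, uniformly in $i$,
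\[
 n\int g_{n,i}^2f_0\sim a_n^2\quad\text{and}\quad n\int|g_{n,i}|^{2+\delta}f_0\to0 .
\]
Let $E_n$ be an event which has probability at most $\alpha$ for a sample of size $n$ from each of these densities.

\noindent\textbf{(a)} If $K_n=1$ and $a_n=a>0$, then $\limsup P_0(E_n)\le\Phi(a-z_\alpha)$.

\noindent\textbf{(b)} Suppose that $K_n\to\infty$, $\limsup a_n^2/(2\log K_n)<1$ and $\max_{i\ne j}n|\int g_{n,i}g_{n,j}f_0|\to0$. Then $\limsup P_0(E_n)\le\alpha$.
\end{lemma}

\begin{proof}
Let $L_i$ be the $i$-th likelihood ratio. In (a), Taylor expansion and Lyapunov's theorem show that $\log L_1\to_d N(-a^2/2,a^2)$ under $P_0$. The claim follows from the Neyman--Pearson lemma and Le Cam's third lemma.

In (b), choose $\gamma,\theta\in(0,1)$ with $(1+\gamma)\limsup a_n^2/(2\log K_n)<\theta$. For $g\ge-1$,
\[
 (1+g)^{1+\gamma}\le1+(1+\gamma)g+\gamma(1+\gamma)g^2/2+C|g|^{2+\delta}.
\]
Thus $E_0L_i^{1+\gamma}=o(K_n^{\gamma\theta})$, and $\tilde L_i:=\min(L_i,K_n^\theta)$ satisfies $E_0(L_i-\tilde L_i)\to0$ uniformly in $i$. Furthermore, $E_0\tilde L_i^2\le K_n^\theta$, and for $i\ne j$,
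\[
 E_0\tilde L_i\tilde L_j\le\Bigl(1+\int g_{n,i}g_{n,j}f_0\Bigr)^n=1+o(1).
\]
So the average of the $\tilde L_i$ has mean $1-o(1)$ and second moment at most $1+o(1)$. Hence the average $\bar L$ of the $L_i$ satisfies $E_0|\bar L-1|\to0$. Finally, $P_0(E_n)\le\alpha+E_0|\bar L-1|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\beta:=x_n$ in Case~I and $\beta:=1$ in Case~II. The next result provides the least favourable mixtures.

\begin{proposition}\label{prop:alt}
Fix $\eps\in(0,1/3)$, and let $0<a_n=O(\sqrt{\log x_n})$. For large $n$ and $x\in[x_n,x_n+x_n^{1-\eps}]$ there are $F_x\in\MM$ with densities $(1+g_x)f_0$ such that
\[
 \bar F_x(x)\ge\bar F_0(x)+(1-\eps)a_n\sigma_n(x)
\]
and, uniformly in points $x,x'$ of this interval with $|x-x'|\ge x_n^\eps/\beta$,
\[
 n\int g_x^2f_0\sim a_n^2,\qquad n\int|g_x|^{2+\delta}f_0\to0,\qquad n\int g_xg_{x'}f_0\to0 .
\]
\end{proposition}

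\begin{proof}
\emph{Step 1: ideal perturbations.} Let $\lambda:=(x-b)/2$ and
\[
 h_x(x+u):=e^{-\lambda u-u^2/2}J(u).
\]
In Case~II we take $J\equiv1$. In Case~I we take $J=J_{\lambda,\Omega}$ with
\[
 \Omega:=\lambda\tan\vartheta,\qquad\vartheta:=(1-\eps)\arccos(x_n/x_n^*).
\]
The angle $\vartheta$ stays in a compact subset of $(0,\pi/2)$, so $J$ is uniformly bounded. By Lemma~\ref{lem:shape},
\begin{equation}\label{eq:hsq}
 \frac{h_x^2}{f_0}(x+u)=\frac{J(u)^2e^{-u^2/2}}{f_0(x)\chi_x(u)} .
\end{equation}
Lemma~\ref{lem:J} in Case~I, and dominated convergence in Case~II, give
\begin{align*}
 \|h_x\|_*^2&\sim\frac{\vartheta}{\pi\lambda f_0(x)},&\int_x^\infty h_x&\sim\frac{\vartheta}{\pi\lambda}&&\text{in Case I},\\
 \|h_x\|_*^2&\sim\frac{\sqrt{2\pi}}{f_0(x)},&\int_x^\infty h_x&\sim\frac1\lambda&&\text{in Case II}.
\end{align*}
In view of \eqref{eq:sigma}, in both cases
\begin{equation}\label{eq:gain}
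 \|h_x\|_*^{-1}\int_x^\infty h_x\ge\bigl(\sqrt{1-\eps}+o(1)\bigr)\sqrt n\,\sigma_n(x).
\end{equation}
Since $f_0(x)\le\phi(2\lambda)$, we also have
\begin{equation}\label{eq:mass}
 \|h_x\|_*\ge c\lambda^{-1/2}e^{\lambda^2},\qquad\Bigl|\int h_x\Bigr|\le Ce^{\lambda^2/2}.
\end{equation}
By \eqref{eq:hsq} and Lemma~\ref{lem:J}, the function $|h_x|/(\|h_x\|_*\sqrt{f_0})$ is at most $C\sqrt\beta/(1+\beta|u|)$ at the point $x+u$. For $|x-x'|\ge x_n^\eps/\beta$ this implies that
\begin{equation}\label{eq:cross}
 \Bigl|\int h_xh_{x'}/f_0\Bigr|\le Cx_n^{-\eps}(\log x_n)\,\|h_x\|_*\|h_{x'}\|_* .
\end{equation}

Put $\tau:=a_n/(\sqrt n\,\|h_x\|_*)$. We shall define $F_x$ by the density
\begin{equation}\label{eq:Fx}
 \Bigl(1-\tau\int\tilde h_x\Bigr)f_0+\tau\tilde h_x,
 \qquad\text{where}\quad\|\tilde h_x-h_x\|_*\le e^{-ck_n^*}\|h_x\|_* .
\end{equation}
Then $g_x=\tau(\tilde h_x/f_0-\int\tilde h_x)$. For any such $\tilde h_x$, the assertions about $\bar F_x(x)$, $\int g_x^2f_0$ and $\int g_xg_{x'}f_0$ follow from \eqref{eq:CS} and \eqref{eq:gain}--\eqref{eq:cross}. It remains to choose $\tilde h_x$ such that $F_x\in\MM$ and the moment condition of order $2+\delta$ holds.

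\emph{Step 2: Case II.} Take $\tilde h_x:=h_x=\phi(\cdot-x+\lambda)/\phi(\lambda)$. Since $0\le\tau\int h_x\le a_n/\sqrt n$, we have $F_x\in\MM$. By Lemma~\ref{lem:shape},
\[
 \int(h_x/f_0)^{2+\delta}f_0\le f_0(x)^{-1-\delta}\int e^{\delta\lambda u-u^2/2+4M|u|}\,du
 =f_0(x)^{-1-\delta}e^{\delta^2\lambda^2/2+O(\lambda)} .
\]
For large $n$ we have $\tau^2\le Ca_n^2f_0(x)/n$, $nf_0(x)\ge n^\delta$ and $\lambda^2\le(\log n)/2$. Hence
\[
 n\int|g_x|^{2+\delta}f_0\le n^{-\delta^2/2+\delta^2/4+o(1)}\to0 .
\]

\emph{Step 3: Case I.} A translation changes $x$ and $b$ by the same constant. So we may assume that $G_0(d\mu)\ge c\,d\mu$ on $[-\ell,\ell]$ for some $\ell\in(0,1]$. By symmetry of this interval, $f_0\ge c\phi$. Orthogonality of the Hermite polynomials therefore yields
\begin{equation}\label{eq:Hermite.norm}
 \Bigl\|\phi\sum_j d_j\He_j/j!\Bigr\|_*^2\le C\sum_j|d_j|^2/j!
\end{equation}
for arbitrary coefficients $d_j$.

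From $e^{-(\lambda-\ii s)u-u^2/2}=\phi(u+\lambda-\ii s)/\phi(\lambda-\ii s)$ we obtain
\[
 h_x=\int\phi(\cdot-\zeta)\,\Lambda(d\zeta)=\phi\sum_{j\ge0}m_j\He_j/j!,\qquad m_j:=\int\zeta^j\,\Lambda(d\zeta).
\]
Here $\Lambda$ is a complex measure on the segment $\{\zeta=x-\lambda+\ii s\colon|s|\le\Omega\}$. Its density with respect to $s$ has modulus at most $\lambda^{-1}e^{(\lambda^2-s^2)/2}$. The $m_j$ are real because $h_x$ is real. By \eqref{eq:mass}, for large $n$,
\begin{equation}\label{eq:Lambda}
 \int d|\Lambda|\le\|h_x\|_*,\qquad\int e^{|\zeta|^2/2}\,|\Lambda|(d\zeta)\le e^{O(x)}\|h_x\|_* .
\end{equation}
On the segment, $|\zeta|\le(1+o(1))x_n/(2\cos\vartheta)$. By the choice of $\vartheta$, there is a fixed $\gamma\in(0,1/3)$ such that $|\zeta|^2\le(1-3\gamma)k_n^*$ for large $n$.

Put $k_1:=\lfloor(1-2\gamma)k_n^*\rfloor$ and $k_2:=\lfloor(1-\gamma)k_n^*\rfloor$. Let $q$ be the polynomial of degree at most $k_2$ on $[-\ell,\ell]$, extended by zero, whose moments $\tilde m_j:=\int\mu^jq(\mu)\,d\mu$ satisfy
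\[
 \tilde m_j=m_j\quad(j\le k_1),\qquad\tilde m_j=0\quad(k_1<j\le k_2).
\]
The orthonormal Legendre polynomial of degree $j$ on $[-\ell,\ell]$ has supremum norm and coefficients bounded by $C^{j+1}$. Expanding $q$ in these polynomials gives
\begin{equation}\label{eq:q}
 \|q\|_\infty\le C^{k_2}\max_{j\le k_1}|m_j|\le C^{k_2}(k_n^*)^{k_1/2}\|h_x\|_*=n^{1/2-\gamma+o(1)}\|h_x\|_* .
\end{equation}

Take $\tilde h_x:=\phi*q=\phi\sum_j\tilde m_j\He_j/j!$. By \eqref{eq:Hermite.norm} and Minkowski's inequality,
\[
 \|\tilde h_x-h_x\|_*\le C\|q\|_\infty\Bigl(\sum_{j>k_2}\frac1{j!}\Bigr)^{1/2}
 +C\int\Bigl(\sum_{j>k_1}\frac{|\zeta|^{2j}}{j!}\Bigr)^{1/2}|\Lambda|(d\zeta).
\]
Since $k_2!=n^{1-\gamma+o(1)}$, the first term is at most $n^{-\gamma/2+o(1)}\|h_x\|_*$. Chernoff's bound for the Poisson distribution shows that the sum in the second term is at most $e^{|\zeta|^2-ck_n^*}$. Together with \eqref{eq:Lambda} and $x=o(k_n^*)$, this proves the approximation required in \eqref{eq:Fx}.

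Finally, \eqref{eq:q} shows that $\tau\|q\|_\infty\le n^{-\gamma+o(1)}$. So $(1-\tau\int q)G_0(d\mu)+\tau q(\mu)\,d\mu$ is a probability measure for large $n$, and $F_x\in\MM$. Moreover $|\tilde h_x|\le C\|q\|_\infty f_0$, whence $\|g_x\|_\infty\le n^{-\gamma+o(1)}$ and
\[
 n\int|g_x|^{2+\delta}f_0\le\|g_x\|_\infty^\delta\,n\int g_x^2f_0\to0 .\qedhere
\]
\end{proof}

We can now prove Theorem~\ref{thm:lower}. For part~(a), apply the proposition with $x=x_n$ and $a_n=a/(1-2\eps)$. On the event in question, $B_n<\bar F_x(x)$. So this event has probability at most $\alpha$ under $F_x$. Apply Lemma~\ref{lem:testing}(a) and let $\eps\searrow0$.

For part~(b), take $K_n:=\lfloor\beta x_n^{1-2\eps}\rfloor$ points with spacing $x_n^\eps/\beta$ in $[x_n,x_n+x_n^{1-\eps}]\subset I_n$, and let $a_n^2:=2(1-3\eps)\log(\beta x_n)$. The corresponding mixtures $F_x$ satisfy the assumptions of Lemma~\ref{lem:testing}(b). By \eqref{eq:sigma}, $a_n\sigma_n(x)\sim\sqrt{1-3\eps}\,w_n(x)$ at these points. For large $n$, on the event
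\[
 \bigl\{B_n\le\bar F_0+(1-4\eps)w_n\text{ on }I_n\bigr\}
\]
the band therefore misses all $K_n$ functions $\bar F_x$. Hence this event has $P_0$-probability at most $\alpha+o(1)$. Since $\eps$ is arbitrarily small, the proof is complete. \qed

\section{Proofs for Section~\ref{sec:upper}}\label{sec:proofs.upper}

\subsection{What the confidence set says about the mixing distribution}

Write $\|\psi\|_2:=(F_0\psi^2)^{1/2}$, $\omega_n:=\log\log x_n$ and $\eta'_\psi:=\eta_\psi+\omega_n$. We use the following result.

\begin{fact}[\cite{DW}, Theorem~2.2]\label{fact:DW}
There is a function $C_1$ on $(0,1)$ with $C_1(t)\sim\log\log(1/t)$ as $t\searrow0$ such that under $P_0$,
\[
 \sup_{x\in\RR}\Bigl(\frac{n(\FF_n-F_0)^2(x)}{2t(1-t)}-C_1(t)\Bigr)=O_p(1).
\]
\end{fact}

Let $\EE_n$ be the event that this supremum is at most $\omega_n$, and that for no $\psi\in\Psi_n$ does one of the two events in Fact~\ref{fact:MP} occur with $F=F_0$ and $\eta=\eta'_\psi$. Then $P_0(\EE_n)\to1$. On $\EE_n$, all $F\in\CC_n\cup\{F_0\}$ and $\psi\in\Psi_n$ satisfy
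\begin{equation}\label{eq:rho}
 |(F-\FF_n)\psi|\le\rho(\psi):=\|\psi\|_2\sqrt{2\eta'_\psi/n}+16\|\psi\|_\infty\eta'_\psi/n,
\end{equation}
and hence $|(F-F_0)\psi|\le2\rho(\psi)$.

In this subsection and the next we work on $\EE_n$. The letter $F$ denotes any member of $\CC_n\cup\{F_0\}$, and $G$ is its mixing distribution. All $O$- and $o$-terms have nonrandom bounds which are uniform in $F$ and in $x\in I_n$.

Since $F_0(1-1_T)\le2\bar\Phi(T-M)=n^{-1+o(1)}$, inequality \eqref{eq:rho} gives
\begin{equation}\label{eq:outside}
 F(1-1_T)\le n^{-1+o(1)} .
\end{equation}
The first lemma moves the truncation from the observations to the mixing distribution. Put $\hat\psi(\mu):=\int\psi(y)\phi(y-\mu)\,dy$.

\begin{lemma}\label{lem:trunc}
If $0<\lambda\le T$ and $|\psi(y)|\le Be^{\lambda|y|}$ for all $y$, then
\[
 \Bigl|F(\psi1_T)-\int_{|\mu|\le T-\lambda}\hat\psi\,dG\Bigr|\le CB(1+\lambda)e^{\lambda T}F(1-1_T)\le Be^{\lambda T}n^{-1+o(1)} .
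\]
\end{lemma}

\begin{proof}
For the first inequality it suffices to treat a point mass $G$ at $\mu\ge0$. Let $u:=T-\mu$, and note that $\phi(-y-\mu)\le\phi(y-\mu)$ for $y\ge0$. If $u\ge\lambda$, the left side is at most
\[
 2B\int_T^\infty e^{\lambda y}\phi(y-\mu)\,dy=2Be^{\lambda T}\phi(u)m(u-\lambda).
\]
If $u<\lambda$, it is at most
\[
 2B\int_{-\infty}^Te^{\lambda y}\phi(y-\mu)\,dy=2Be^{\lambda T}\phi(u)m(\lambda-u).
\]
Now $F(1-1_T)\ge\phi(u)m(u)$, and
\[
 \frac{m(|u-\lambda|)}{m(u)}\le C\frac{1+u^+}{1+|u-\lambda|}\le C(1+\lambda).
\]
The second inequality follows from \eqref{eq:outside}.
\end{proof}

Let $G'$ be the restriction of $G$ to $[-(T-r),T-r]$. Note that $e^{rT+r^2}=n^{o(1)}$. For $\psi=\He_j/\sqrt{j!}$ with $j\le k$ we have $\hat\psi(\mu)=\mu^j/\sqrt{j!}$. Cauchy's estimate for the generating function on $|z|=r$ gives $|\psi(y)|\le e^{r|y|+r^2/2}$. The expansion $\He_j(\mu+y)=\sum_i\binom ji\mu^i\He_{j-i}(y)$ gives
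\[
 \int\psi(y)^2\phi(y-\mu)\,dy=\sum_{i=0}^j\binom ji\frac{\mu^{2i}}{i!}\le e^{2|\mu|\sqrt j}.
\]
So \eqref{eq:rho}, \eqref{eq:outside} and Lemma~\ref{lem:trunc} imply that
\begin{equation}\label{eq:moments}
 \Bigl|\int\mu^j\,d(G'-G_0)\Bigr|\le Ce^{M\sqrt j}\sqrt{j!\,(\log(j+2)+\omega_n)/n},\qquad0\le j\le k .
\end{equation}

Next we show that these moments control the central part of $G$. Define an interval $Z$ and a radius $r_0$ by
\[
 (Z,r_0):=\begin{cases}
 ([-M-1,M+1],\,x_n/3)&\text{if $G_0$ has finite support},\\
 ([-\sqrt k,\sqrt k],\,r)&\text{otherwise}.
 \end{cases}
\]

\begin{lemma}\label{lem:central}
For every fixed $D>0$, all large $n$ and all complex $z$ with $|z|\ge r_0$,
\[
 \Bigl|\int_Ze^{z\mu}\,d(G-G_0)\Bigr|\le n^{-1/2}\exp\bigl(|z|^2/2-D|z|\bigr).
\]
\end{lemma}

\begin{proof}
For large $n$, $Z$ contains the support of $G_0$, and $G=G'$ on $Z$.

Suppose first that $G_0$ has infinite support. For all real $\mu$,
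\begin{equation}\label{eq:Taylor}
 \Bigl|e^{z\mu}1_Z(\mu)-\sum_{j<k}\frac{(z\mu)^j}{j!}\Bigr|\le e^{|z|\sqrt k}\Bigl(\frac{\mu}{\sqrt k}\Bigr)^k .
\end{equation}
Indeed, $k$ is even, and $(|\mu|/\sqrt k)^j\le(\mu/\sqrt k)^k$ holds for $j\ge k$ if $\mu\in Z$ and for $j<k$ if $\mu\notin Z$. The choice of $k$ ensures that $k!\ge nM^{2k}$ for large $n$. Hence $\int\mu^k\,dG_0\le\sqrt{k!/n}$. Also, for $j\le k\le|z|^2$,
\[
 |z|^j/\sqrt{j!}\le|z|^k/\sqrt{k!}\le e^{|z|\sqrt k}\sqrt{k!/k^k}.
\]
We integrate \eqref{eq:Taylor} with respect to $G'$ and $G_0$, and use \eqref{eq:moments} and Stirling's formula. This yields
\begin{align*}
 \sqrt n\,\Bigl|\int_Ze^{z\mu}\,d(G-G_0)\Bigr|
 &\le\exp\bigl(|z|\sqrt k-k/2+O(\sqrt k)\bigr)\\
 &=\exp\bigl(|z|^2/2-(|z|-\sqrt k)^2/2+O(\sqrt k)\bigr).
\end{align*}
The claim follows because $|z|-\sqrt k\ge\gamma_n|z|/2$ and $\gamma_n^2r\to\infty$.

Now suppose that $G_0$ has atoms $\mu_1,\ldots,\mu_p$ only, and put $W(\mu):=\prod_i(\mu-\mu_i)^2$. Let $P$ be the polynomial of degree less than $2p$ which agrees with $e^{z\mu}$ to first order at each atom. Its coefficients are at most $Ce^{C|z|}$ in modulus, and
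\[
 |e^{z\mu}1_Z(\mu)-P(\mu)|\le Ce^{C|z|}W(\mu)\quad\text{for all }\mu\in\RR .
\]
On $Z$ this is the remainder bound for Hermite interpolation. Outside $Z$ it follows from $W(\mu)\ge c(1+|\mu|)^{2p}$. Since $\int W\,dG_0=0$, inequality \eqref{eq:moments} bounds the integral in the lemma by $Ce^{C|z|}\sqrt{\omega_n/n}$. This suffices, because $|z|\ge x_n/3\to\infty$.
\end{proof}

\subsection{Reduction to one linear statistic}

\begin{proposition}\label{prop:linear}
There are a constant $\delta'>0$ and nonrandom functions $\psi=\psi^{(n,x)}$, $x\in I_n$, with the following properties for large $n$.

\noindent\textbf{(i)} $\|\psi\|_2^2\sim n\sigma_n^2$, $F_0\psi=o(\|\psi\|_2)$ and $\|\psi\|_\infty\le n^{1/2-\delta'}\|\psi\|_2$.

\noindent\textbf{(ii)} On $\EE_n$, $s_n(\psi)\le2\|\psi\|_2$, and $|(F-\FF_n)\psi|\le(1+o(1))w_n$ for all $F\in\CC_n\cup\{F_0\}$.

\noindent\textbf{(iii)} On $\EE_n$, all $F\in\CC_n$ satisfy
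\begin{align*}
 \bar F(x)-t&=(F-F_0)\psi+o(\sigma_n)&&\text{in Case I},\\
 -o(\sigma_n)\le\bar F(x)-t&\le(F-F_0)\psi+o(\sigma_n)&&\text{in Case II}.
\end{align*}
\end{proposition}

\begin{proof}
For $\lambda>0$, $\Omega\ge0$ and $z=\lambda+\ii s$ define
\[
 H_\Omega(\mu):=\frac1{2\pi}\int_{|s|\ge\Omega}\frac{e^{z^2/2+z(\mu-x)}}{z}\,ds .
\]
Laplace inversion gives $H_0(\mu)=\bar\Phi(x-\mu)$, and taking absolute values gives
\begin{equation}\label{eq:H.bound}
 |H_\Omega(\mu)|\le\frac{e^{\lambda^2/2+\lambda(\mu-x)-\Omega^2/2}}{\sqrt{2\pi}\,\lambda}.
\end{equation}
Suppose that $\lambda=x/2+O(1)$ and $\lambda^2+\Omega^2\ge r_0^2$. Then $e^{\lambda^2-\lambda x}=e^{-x^2/4+O(1)}$ and $|z|\ge\max(x/3,|s|)$. Lemma~\ref{lem:central}, with $D$ sufficiently large, yields
\begin{equation}\label{eq:H.central}
 \Bigl|\int_ZH_\Omega\,d(G-G_0)\Bigr|\le n^{-1/2}e^{\lambda^2-\lambda x}\int e^{-D|z|}\,ds=o(\sigma_n).
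\end{equation}

\emph{Case II.} Let $\lambda$ be a grid point $\lambda_i$ closest to $(x-b)/2$. Then $\lambda=(x-b)/2+o(1)$, and $\lambda\ge r_0$ for large $n$. Put
\[
 \varphi(y):=\frac{e^{\lambda(y-x)}}{\sqrt{2\pi}\,\lambda},\qquad\psi:=\varphi1_T .
\]
Lemma~\ref{lem:shape}, dominated convergence and \eqref{eq:sigma} give $\|\psi\|_2^2\sim n\sigma_n^2$. The same lemma gives
\begin{equation}\label{eq:mean}
 \int e^{\lambda(y-x)}f_0(y)\,dy\le f_0(x)e^{x^2/8+O(x)}=\sqrt t\,e^{-x^2/8+O(x)},
\end{equation}
so $F_0\psi=o(\|\psi\|_2)$. Since $n=e^{T^2/2}$ and $T-x\ge\delta T$,
\begin{equation}\label{eq:sup}
 \frac{e^{\lambda(T-x)}}{n\sigma_n}=e^{-(T-x)^2/4}n^{o(1)}\le n^{-\delta^2/2+o(1)} .
\end{equation}
This proves (i). The function $\psi$ is a multiple of a member of $\Psi_n$ with $\eta'\sim\log x$. So (ii) follows from (i), \eqref{eq:rho}, \eqref{eq:sigma} and the definition of $\EE_n$.

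For (iii), apply Lemma~\ref{lem:trunc} to $1_{(x,\infty)}$ and to $\varphi$, both with $B=e^{-\lambda x}$. By \eqref{eq:sup} the errors are $o(\sigma_n)$. With $Y:=[-(T-\lambda),T-\lambda]\setminus Z$ we obtain
\begin{align*}
 \bar F(x)-t&=\int_ZH_0\,d(G-G_0)+\int_YH_0\,dG+o(\sigma_n),\\
 (F-F_0)\psi&=\int_Z\hat\varphi\,d(G-G_0)+\int_Y\hat\varphi\,dG+o(\sigma_n).
\end{align*}
Both integrals over $Z$ are $o(\sigma_n)$, the first by \eqref{eq:H.central} and the second by Lemma~\ref{lem:central} with $z=\lambda$. By \eqref{eq:H.bound}, $0\le H_0\le\hat\varphi$. This proves (iii).

\emph{Case I, $x\le r/\log r$.} Here $n\sigma_n^2\sim t$ and $w_n\sim w_n^{\rm DW}$. Take $\psi:=1_{(x,\infty)}$, so that (i) and (iii) are immediate. The part of $\EE_n$ taken from Fact~\ref{fact:DW} gives $|(F_0-\FF_n)\psi|\le(1+o(1))w_n$. In particular $\FF_n\psi\sim t$, which gives the bound on $s_n(\psi)$. Every $F\in\CC_n$ lies in the DW band, so the remaining claim in (ii) follows from \cite[Theorem~3.7]{DW}.

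\emph{Case I, $x>r/\log r$.} Let $\lambda$ and $\Omega$ be as in \eqref{eq:psix}. Then $r-\lambda\ge cr$, $\arctan(\Omega/\lambda)=\arccos(\lambda/r)\sim\arccos(x/x_n^*)$, and $\sigma_n=n^{-1/2+o(1)}$. We first show that
\begin{equation}\label{eq:linear.I}
 \bar F(x)-t=(F-F_0)\psi_x+o(\sigma_n).
\end{equation}
The function $\varphi(y):=1_{(x,\infty)}(y)-e^{\lambda(y-x)}J_{\lambda,\Omega}(y-x)$ satisfies $\hat\varphi=H_\Omega$ and $|\varphi(y)|\le2re^{r|y|}$. By Lemma~\ref{lem:trunc} and \eqref{eq:outside},
\[
 \bar F(x)-t-(F-F_0)\psi_x=\int_ZH_\Omega\,d(G-G_0)+\int_{\RR\setminus Z}H_\Omega\,dG'+O(n^{-1+o(1)}).
\]
The first integral is $o(\sigma_n)$ by \eqref{eq:H.central}. For $\mu\notin Z$, \eqref{eq:H.bound} gives
\[
 |H_\Omega(\mu)|\le e^{\lambda^2-\lambda x-r^2/2-(r-\lambda)\sqrt k}\,(e^{r\mu}+e^{-r\mu}).
\]
The functions $1_T(y)e^{\pm ry}$ belong to $\Psi_n$, and their norms $\|\cdot\|_2$ are at most $e^{r^2+Mr}$. So \eqref{eq:rho} and Lemmas~\ref{lem:trunc} and~\ref{lem:central} show that
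\[
 \int_{\RR\setminus Z}e^{\pm r\mu}\,dG'=\int e^{\pm r\mu}\,d(G'-G_0)-\int_Ze^{\pm r\mu}\,d(G-G_0)\le n^{-1/2}e^{r^2/2+O(r)} .
\]
Hence the second integral is at most $n^{-1/2}e^{-x^2/4-cr\sqrt k+O(r)}=o(\sigma_n)$ in modulus. This proves \eqref{eq:linear.I}.

Now let $x^{(i)}:=2^{-i}\lfloor2^ix\rfloor$ and $\psi:=\psi_{x^{(i_0)}}$. On $[x^{(i_0)},x]$ the parameters $\lambda,\Omega$ are constant. There $f_0$ varies by a factor $1+o(1)$, because $x2^{-i_0}\to0$. By Lemmas~\ref{lem:shape} and~\ref{lem:J},
\[
 \|\psi\|_2^2\sim f_0(x)\int J_{\lambda,\Omega}^2\sim n\sigma_n^2 .
\]
Also $\|\psi\|_\infty\le n^{o(1)}$. The bound \eqref{eq:mean} holds for the present $\lambda$ as well, and with $|J_{\lambda,\Omega}|\le r$ it gives $F_0\psi=o(\|\psi\|_2)$. This proves (i). Since $\psi\in\Psi_n$ has $\eta'_\psi\sim2\log r\sim2\log x$, (ii) follows as in Case~II.

It remains to replace $\psi_x$ by $\psi$ in \eqref{eq:linear.I}. For fixed $\lambda$ and $\Omega$,
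\[
 \frac{\partial}{\partial x}\psi_x(y)=-e^{\lambda(y-x)}\,\frac{\sin(\Omega(y-x))}{\pi(y-x)}\,1_T(y).
\]
This function has supremum norm at most $n^{o(1)}$. By Lemma~\ref{lem:shape}, its norm $\|\cdot\|_2$ is at most $C\sqrt{\Omega f_0(x)}\le Cr\sqrt t$. The series $\psi_x-\psi=\sum_{i>i_0}(\psi_{x^{(i)}}-\psi_{x^{(i-1)}})$ converges uniformly. Each term is zero or belongs to $\Psi_n$ with $\eta'=O(i)$. Therefore \eqref{eq:rho} gives
\[
 |(F-F_0)(\psi_x-\psi)|\le C\sum_{i>i_0}2^{-i}\Bigl(r\sqrt{it/n}+in^{-1+o(1)}\Bigr)
 =O\Bigl(\sqrt{\frac{t}{n\log r}}\Bigr)=o(\sigma_n).\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:adaptive} and~\ref{thm:sharp}}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Work on $\EE_n$, and let $F_1,F_2\in\CC_n$ and $x\in I_n$. By Proposition~\ref{prop:linear}(iii),
\[
 \bar F_1(x)-\bar F_2(x)\le\begin{cases}(F_1-F_2)\psi+o(\sigma_n)&\text{in Case I},\\(F_1-F_0)\psi+o(\sigma_n)&\text{in Case II}.\end{cases}
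\]
By part~(ii), both bounds are at most $(2+o(1))w_n(x)$. If $\CC_n$ is empty, the width is zero. The last assertion of the theorem is the lower inequality in part~(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\textbf{(a)} Choose $\alpha'<\alpha$ and $\theta\in(0,1)$ with $z_{\alpha'}/\sqrt{1-\theta}<z_\alpha+\eps$. Apply Proposition~\ref{prop:linear} at $x=x_n$ to the set $\CC_{n,(\alpha-\alpha')/2}$, and put $S_F^2:=\max(F\psi^2,F_0\psi^2)$. Let $\CC_n'$ consist of those $F$ in this set for which
\[
 F\psi\le\FF_n\psi+z_{\alpha'}S_F/\sqrt n\quad\text{and}\quad F\psi^2\le\FF_n\psi^2+\theta S_F^2 .
\]
By part~(i), $\|\psi\|_\infty=o(\sqrt n\,S_F)$ uniformly in $F$. Since $z_{\alpha'}>0$, Lindeberg's theorem shows that the first inequality fails with $P_F$-probability at most $\alpha'+o(1)$, uniformly in $F$. By Chebyshev's inequality, the second fails with probability at most $\|\psi\|_\infty^2/(n\theta^2S_F^2)=o(1)$. So $B_n:=\sup_{F\in\CC_n'}\bar F(x_n)$, with $\sup\emptyset:=0$, is honest for large $n$.

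Under $P_0$ we have $\FF_n\psi^2/F_0\psi^2\to_p1$. Hence all $F\in\CC_n'$ satisfy $S_F^2\le(1+o_p(1))n\sigma_n^2/(1-\theta)$. Part~(iii) then gives, when $\CC_n'\ne\emptyset$,
\[
 B_n-t\le(\FF_n-F_0)\psi+\bigl(z_{\alpha'}/\sqrt{1-\theta}+o_p(1)\bigr)\sigma_n .
\]
The claim follows, because $(\FF_n-F_0)\psi/\sigma_n\to_dN(0,1)$ by part~(i).

\textbf{(b)} Start with the band obtained from $\CC_n=\CC_{n,\alpha/2}$. The event $\EE_n$ is determined by the data and $F_0$. Whenever it occurs, replace the band on $I_n$ by $\bar F_0\pm(1+\eps)w_n$. Since $P_0(\EE_n)\to1$, only honesty has to be verified.

Let $F\in\MM$. If $|\bar F-\bar F_0|\le(1+\eps)w_n$ on $I_n$, the new band covers $\bar F$ whenever $F\in\CC_n$. Otherwise fix a point $x\in I_n$ where this inequality fails, and let $\psi=\psi^{(n,x)}$. This function depends on $F$ but not on the data. On $\EE_n\cap\{F\in\CC_n\}$ and for large $n$, Proposition~\ref{prop:linear} gives $|(F-F_0)\psi|\ge(1+\eps/2)w_n$, and therefore
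\[
 |(F-\FF_n)\psi|\ge\eps w_n/3>R_n\bigl(\psi,\sqrt{\log x}\bigr).
\]
The last step uses $R_n(\psi,\sqrt{\log x})=O(\sigma_n(\log x)^{1/4})=o(w_n)$, which follows from parts~(i) and~(ii). By Fact~\ref{fact:MP}, the probability that the band misses $\bar F$ is thus at most
\[
 P_F(F\notin\CC_n)+P_F(\EE_n\cap\{F\in\CC_n\})\le\alpha/2+4e^{-\sqrt{\log x_n}} .
\]
This is at most $\alpha$ for all $n$ beyond a bound which does not depend on $F$.
\end{proof}

\end{document}
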